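# Multi-Epoch α-Divergence Policy Updates with Small Constant Steps Have Sample Complexity Exponent 11/5

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods of the PPO family take several gradient steps on each batch. For the variant with a uniformly weighted α-divergence penalty and smooth, Fisher-non-degenerate policies, a recent analysis shows that $O(\varepsilon^{-3})$ trajectories bring the optimality gap within $\varepsilon$ of the approximation floor. We show that the same algorithm, retuned, needs only $\tilde O(\varepsilon^{-11/5})$ trajectories. We also prove a matching lower bound $\Omega(\varepsilon^{-11/5})$, on finite MDPs with at most three policy parameters. It holds for every sufficiently small constant step size, every constant batch size, every fixed number $T\ge2$ of epochs, and every rule that chooses α in a bounded range. The obstruction is a Brownian ratchet: sampling noise drives a steady current in one parameter, and the surrogate's frozen state distribution turns this current into a loss of return. If transitions do not depend on actions, or if twice the floor is acceptable, $\tilde O(\varepsilon^{-2})$ trajectories suffice.

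## 1 Introduction

Proximal Policy Optimization (PPO; Schulman et al., 2017) spends several epochs on a batch before collecting the next one. This raises a basic question: *how many samples does such an update need under its best tuning?*

Anonymous (2026) introduce ALDIPPO, in which an α-divergence penalty takes the place of PPO's clip. Their Theorem 4.2 gives $O(\varepsilon^{-3})$ trajectories for its uniformly weighted version, using the fact that the maximizer of a batch of size $N$ has bias $O(1/N)$. Other algorithms reach $\tilde O(\varepsilon^{-2})$ for these policy classes (Fatkhullin et al., 2023; Mondal & Aggarwal, 2024), so one might expect a sharper analysis to close the gap.

We show that exactly four fifths of the gap in the exponent can be closed. For smooth, Fisher-non-degenerate policies, our contributions are as follows:

1. We expand the update uniformly in the number of epochs. The parameter α appears only in the remainder, so our results allow it to depend on the current batch (Proposition 3.1).
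2. We improve the sample complexity to $\tilde O(\varepsilon^{-11/5})$. It becomes $\tilde O(\varepsilon^{-2})$ for action-independent transitions, or with a factor two on the floor (Theorem 4.1).
3. We prove that $\Omega(\varepsilon^{-11/5})$ trajectories are necessary for all constant hyperparameters with a small step and at least two epochs (Theorem 4.2).

## 2 Background

### 2.1 Reinforcement learning

Consider an MDP with discount $\gamma\in(0,1)$ and rewards in $[-R,R]$, and positive policies $\pi_\theta$, $\theta\in\mathbb R^d$. Write $J(\theta)$ for the return, $A^\theta$ for the advantage, $\nu^\theta$ for the normalized discounted state-action occupancy, and $u_\theta=\nabla\log\pi_\theta(a|s)$ for the score. Define

$$g=\nabla J=\frac{\mathbb E_{\nu^\theta}[A^\theta u_\theta]}{1-\gamma},\qquad F=\mathbb E_{\nu^\theta}[u_\theta u_\theta^\top],\qquad S=\frac{\mathbb E_{\nu^\theta}[A^\theta(u_\theta u_\theta^\top+\nabla u_\theta)]}{1-\gamma}.\tag{1}$$

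The matrix $S$ is the Hessian at $\theta'=\theta$ of the surrogate $(1-\gamma)^{-1}\mathbb E_{\nu^\theta}[A^\theta\pi_{\theta'}/\pi_\theta]$. The surrogate freezes the state distribution, so in general $S\ne\nabla^2J$.

**Assumption 1 (Smoothness).** For every $(s,a)$, the score has norm at most $G$ and is $B$-Lipschitz in $\theta$, and $\nabla u_\theta$ is $B_2$-Lipschitz.

**Assumption 2 (Fisher non-degeneracy).** $F(\theta)\succeq\mu_FI$ for all $\theta$, where $\mu_F>0$.

Fix an optimal policy $\pi^*$, with return $J^*$ and occupancy $\nu^*$. Let $\Phi(\theta)=\mathbb E_{\nu^*}\log(\pi^*/\pi_\theta)\ge0$, and suppose that $\mathrm{KL}_0=\Phi(\theta_0)$ is finite. The transferred approximation error, in units of return, is

$$b(\theta)=\frac1{1-\gamma}\Big(\mathbb E_{\nu^*}\big[(A^\theta-(1-\gamma)u_\theta^\top F^{-1}g)^2\big]\Big)^{1/2}.$$

For a run $\theta_0,\theta_1,\dots$, we compare the average gap with the *floor* $\bar b$:

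$$\mathrm{Gap}=J^*-\frac1K\sum_{k<K}\mathbb EJ(\theta_k),\qquad \bar b=\max_{k<K}\mathbb E\,b(\theta_k).$$

Anonymous (2026) use the larger floor $\sup_\theta b(\theta)$, so our upper bounds also hold in their setting. A lower bound cannot use that floor, because every policy in the class already attains it (Naskar et al., 2026, Corollary 3.6). We therefore measure the error along the iterates, as Agarwal et al. (2021) do. The proof of the $\varepsilon^{-3}$ bound uses it only there.

### 2.2 The multi-epoch update

At iteration $k$, draw $N$ independent pairs $(s_i,a_i)\sim\nu^{\theta_k}$ and estimate their advantages with the sampler of Agarwal et al. (2021). A fair coin decides whether a rollout from $s_i$ starts with $a_i$ or with a fresh action. The rollout continues with probability $\gamma$ after each reward. The estimate $\hat A_i$ is its undiscounted reward sum, multiplied by $+2$ in the first case and by $-2$ in the second. It is unbiased, and a run uses $2NK$ trajectories.

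Let $f_\alpha$ be defined by $f_\alpha(1)=f_\alpha'(1)=0$ and $f_\alpha''(w)=w^{\alpha-2}$. For a step size $\eta$, set

$$\hat L(\omega)=\frac1N\sum_{i=1}^N\Big[\frac{\hat A_iw_i}{(1-\gamma)\eta}-\frac{f_\alpha(w_i)}{\eta^2}\Big],\qquad w_i=\frac{\pi_{\theta_k+\eta\omega}(a_i|s_i)}{\pi_{\theta_k}(a_i|s_i)}.$$

Starting from $\omega^{(0)}=0$, the algorithm runs $T$ epochs:

$$\omega^{(t+1)}=\Pi\big(\omega^{(t)}+h\nabla\hat L(\omega^{(t)})\big),\qquad \omega_k=\omega^{(T)},\qquad\theta_{k+1}=\theta_k+\eta\omega_k.\tag{2}$$

Here $h\in(0,1/(4G^2)]$ is fixed. The map $\Pi$ projects onto the ball of radius $c_r=4\bar G/\mu_F$, where $\bar G=GR/(1-\gamma)^2\ge\|g\|$. With $h=2/(\mu_F/4+40G^2/3)$, this is the algorithm of Anonymous (2026, Section 4.2) in rescaled variables.

We allow $\alpha\in[\alpha_{\min},\alpha_{\max}]$ to be any measurable function of the past and the current batch. The positive constants $C,c,\eta_0$, and those in $O(\cdot)$, depend only on $G,B,B_2,\mu_F,R,\gamma,h,\alpha_{\min},\alpha_{\max}$. We take $\eta_0\le1$ and write $\mathbb E_k$ for expectation given the history before batch $k$.

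## 3 Revisiting the multi-epoch update

### 3.1 One-step dynamics

Let $\hat g,\hat F,\hat S$ be the batch versions of (1), and let $\hat m=N^{-1}\sum_i|\hat A_i|$. Put

$$Z=\|\hat g-g\|+\|\hat F-F\|+\|\hat S-S\|+|\hat m-\mathbb E_k\hat m|,$$

$$p_T(M)=h\sum_{t<T}(I-hM)^t,\qquad H=F-\eta S,\qquad P=p_T(H).$$

**Proposition 3.1 (One step).** *Suppose Assumptions 1–2 hold and $\eta\le\eta_0$. The following hold for every batch, every $T\ge1$ and every $\alpha\in[\alpha_{\min},\alpha_{\max}]$.*

*(a) If $\hat F\succeq\frac78\mu_FI$, $\|\hat g\|\le\frac32\bar G$ and $\hat m\le\mathbb E_k\hat m+1$, then*
$$\|\omega_k-p_T(\hat F-\eta\hat S)\hat g\|\le C\eta\|\hat g\|^2.$$

*(b) In all cases, $\|\omega_k\|\le C(\|g\|+Z)$ and*
$$\omega_k=P\hat g+e,\qquad\|e\|\le C(Z^2+Z\|g\|+\eta\|g\|^2).$$

*(Proof in Appendix A.)*

### 3.2 What does reuse do?

This subsection gives intuition only. For large $T$, the mean direction is close to $(F-\eta S)^{-1}g$. It differs from the natural gradient by a statistical bias of order $1/N$ and by a term $\eta F^{-1}SF^{-1}g$. The second term is linear in $g$, so it matters only if the gradient has a nonzero time average.

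Noise can maintain such an average. It makes the return fluctuate by about $\eta/N$, and a Lipschitz Hessian allows ripples of this height with wavelength $\ell=(\eta/N)^{1/3}$. If the ripples are asymmetric and two coordinates receive different amounts of noise, the iterates travel along the ripples at speed $\ell^2$ without gaining return. An off-diagonal entry of $S$ then transfers a fraction $\eta$ of this current to a third coordinate, where it can lower the return.

This suggests an error of order

$$\frac1{\eta K}+\frac1N+\frac{\eta^{5/3}}{N^{2/3}},$$

whose terms balance at $\eta=N^{-1/5}$ and $K=N^{6/5}$.

## 4 Theoretical guarantees

### 4.1 Global convergence and sample complexity

**Theorem 4.1 (Upper bound).** *Suppose Assumptions 1–2 hold, $\eta\le\eta_0$, and $T\ge\frac2{h\mu_F}\log(2N)$. Put $\Lambda=4\log(2dNK)$ and*
$$\mathcal E=\Lambda^8\Big(\frac{1+\mathrm{KL}_0}{\eta K}+\frac1N\Big).$$

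*(a) In general, $\mathrm{Gap}\le\bar b+C\mathcal E+C\Lambda^8\eta^{5/3}N^{-2/3}$.*

*(b) If transitions do not depend on actions, then $\mathrm{Gap}\le\bar b+C\mathcal E$.*

*(c) If $\eta\le\eta_0/\Lambda$, then $\mathrm{Gap}\le2\bar b+C\mathcal E$.*

*(Proof in Appendix B.)*

For fixed $\mathrm{KL}_0$, take $N=\tilde\Theta(1/\varepsilon)$, $\eta=N^{-1/5}$ and $K=\lceil N^{6/5}\rceil$. Part (a) then gives $\mathrm{Gap}\le\bar b+\varepsilon$ with $\tilde O(\varepsilon^{-11/5})$ trajectories. In (b) and (c), taking $K=N=\tilde\Theta(1/\varepsilon)$ and $\eta=\eta_0/\Lambda$ uses $\tilde O(\varepsilon^{-2})$ trajectories.

### 4.2 A matching lower bound

**Theorem 4.2 (Lower bound).** *Let $\gamma=\frac12$, $R=1$, $\mu_F=\frac1{100}$, and let $G,B,B_2$ be sufficiently large absolute constants. There are $c_*,\eta_0,\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, $\eta\le\eta_0$, $T\ge2$ and $N,K\ge1$, with*
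$$NK\le c_*\,\varepsilon^{-11/5}.$$
*Then there are a finite MDP, an optimal policy $\pi^*$, a policy class with $d\le3$ satisfying Assumptions 1–2, and a starting point with $\mathrm{KL}_0\le3$, such that for every rule choosing $\alpha\in[\alpha_{\min},\alpha_{\max}]$ and every $k\le K$,*
$$J^*-\mathbb EJ(\theta_k)\ \ge\ \max\Big\{\max_{j\le K}\big(\mathbb E\,b(\theta_j)^2\big)^{1/2},\ J^*-\sup_\theta J(\theta)\Big\}+2\varepsilon.\tag{3}$$
*(Proof in Appendix C.)*

In particular, $\mathrm{Gap}\ge\bar b+2\varepsilon$, so the exponent $11/5$ is exact. Every iterate is also $2\varepsilon$ worse, in expectation, than the best policy in the class. This second conclusion does not depend on how the floor is defined.

## 5 Hard instances

Both instances start at $\theta_0=0$ and have a distinguished coordinate $y$. Fix a bounded, nondecreasing function $\psi$ with three bounded continuous derivatives such that

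$$\psi(y)=-(1-y)_+^{20}\qquad\text{for }y\ge-1.$$

Up to a constant, the return will be close to $\beta\psi(y)$ for a small $\beta>0$. We will show that the algorithm stays in $|y|\le0.9$.

### 5.1 A bandit for small batches

There is one state, $\theta=y$, and the actions are $(m,j,l)\in\{-1,0,1\}\times\{\pm1\}^2$. Set

$$\pi_y(m,j,l)=\tfrac1{12}\big(1+jz_m(y)\big)\big(1+l\delta\psi(y)\big),\qquad z_{-1}=z_0=\tfrac12\sin y,\quad z_1=\tfrac12\sin4y.$$

The reward is $\varrho m/2$ if $m\ne0$, and $\varrho l$ if $m=0$. The small parameters $\delta$ and $\varrho$ are chosen in Appendix C. We have $J=\beta\psi$ with $\beta=\frac23\varrho\delta$, and $J^*=2\varrho$. The policy $\pi^*$ plays $(0,1,1)$.

The label $j$ has no effect on the reward. It does correlate $\hat g$ with $\hat F$, which creates a spurious attracting region.

### 5.2 A ratchet for large steps

Let $\theta=(x_1,x_2,y)$ and $x=(x_1,x_2)$. For $j\in\mathbb Z_4$, define the probabilities

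$$\mu_j(\varphi)=\tfrac1{18}\big(2+\cos(\varphi-j\pi/2)\big)^2.$$

**Root.** The MDP starts at a root state. For each $j$ there is a *stay* action, of probability $\mu_j(y)/2$, that pays $1$ and returns to the root. A *leave* action, of probability $\frac12$, pays $0$ and moves uniformly to one of four games or to a landscape state. After a game or the landscape state, the process is absorbed in a state with one action and reward $0$. The policy $\pi^*$ always stays with $j=1$, and $J^*=2$.

**Games.** Each game has an angle $\varphi$ and a stake $\mathsf r$:

$$(\varphi,\mathsf r)\in\big\{(x_1-y,\,1),\ (x_1+y,\,-1),\ (x_2,\,\tfrac12),\ (x_2,\,-\tfrac12)\big\}.$$

The policy draws $j\sim\mu(\varphi)$, receives $0$, and moves to a state that records $j$. There it draws $j'\sim\mu(\varphi)$ and receives $\mathsf r\cdot(\cos+\sin)((j'-j)\pi/2)$, which equals $\pm\mathsf r$. The value of a game does not depend on $\varphi$, but its surrogate is curved.

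**Landscape.** The actions $\pm1$ pay $\pm1$ and have probabilities $(1\pm15V(\theta))/2$, where

$$V(\theta)=\vartheta\ell^3\lambda(y)W(x/\ell)+\beta\psi(y),\qquad W(z)=\sin z_1\cos z_2+\sin2z_1.$$

Here $\ell=(\eta/N)^{1/3}$, $p=p_T(2/45)$, and $\vartheta=8p/135\in[c,\frac43]$. The amplitude $\lambda(y)$ is a fixed smooth function equal to $-\lambda_0\operatorname{sgn}y$ for $|y|\ge\frac12$, with $\lambda_0$ from the next lemma.

**Lemma 5.1 (Current).** *Let $\mathcal A_\lambda=4\partial_1^2+\partial_2^2+\lambda\nabla W\cdot\nabla$. There is an absolute constant $\lambda_0\in(0,1]$ such that, for each $\lambda=\pm\lambda_0$, some trigonometric polynomial $\chi_\lambda$ satisfies*
$$\lambda^{-3}\big(\lambda\,\partial_1W+\mathcal A_\lambda\chi_\lambda\big)\ge\tfrac1{200}\qquad\text{on }\mathbb R^2.$$
*(Proof in Appendix C.3.)*

Thus the diffusion generated by $\mathcal A_\lambda$ drifts along its first coordinate in the direction of $\operatorname{sgn}\lambda$. The games transfer this drift to $y$, pushing it back toward $0$ from both sides.

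## 6 Related work

**Multi-epoch updates.** The closest work is Anonymous (2026), from which we take the algorithm and the role of the $O(1/N)$ bias. Doering et al. (2026) analyze PPO's epochs as approximate gradient ascent. The frozen state distribution goes back to Kakade & Langford (2002), and Siboni (2026) studies correcting it under heavy batch reuse. Theorems 4.1(b) and 4.2 show that the exponent changes when actions can affect this distribution.

**Sample complexity.** Our potential argument follows Agarwal et al. (2021) and Liu et al. (2020), in the conditional-bias form of Mondal & Aggarwal (2024). The rate $\tilde O(\varepsilon^{-2})$ is known for Hessian-aided policy gradient (Fatkhullin et al., 2023), accelerated natural policy gradient (Mondal & Aggarwal, 2024) and exploratory natural policy gradient (Naskar et al., 2026). Cesani et al. (2026) obtain it by variance reduction and prove an $\Omega(\varepsilon^{-2})$ bound under weak gradient domination. We know of no earlier upper bound below $\varepsilon^{-3}$, or lower bound above $\varepsilon^{-2}$, for update (2).

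**Noise-driven transport.** Our transport bound adapts an idea of Fang et al. (2019), who stop SGD when it leaves a small ball and compare it with a quadratic model. The $2/3$ power of the noise level already appears in their upper bound. Ratchets driven by two temperatures are well known in physics; see Ryabov et al. (2016). The function $\chi_\lambda$ is an approximate corrector, as in periodic homogenization (Bensoussan et al., 1978).

## 7 Conclusion

With constant hyperparameters and small steps, the multi-epoch α-divergence update has worst-case sample complexity $\tilde\Theta(\varepsilon^{-11/5})$ for reaching the approximation floor. No rule that chooses α in a bounded range changes this exponent.

**Limitations and future work.** Like the $\varepsilon^{-3}$ bound, our results concern a uniform penalty weight, whereas the implemented ALDIPPO weights each sample by $|\hat A_i|$. The hard instance depends on the hyperparameters. The lower bound does not cover schedules, large steps or $T=1$. By Theorem 4.1(c), the extra factor $\varepsilon^{-1/5}$ can arise only when the floor is much larger than $\varepsilon$. We have not tracked the dependence on $1-\gamma$.

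## A One-step dynamics

### A.1 Standing facts

**Regularity.** The maps $J,g,\nabla^2J,F,S$ and $\nabla\Phi=-\mathbb E_{\nu^*}u_\theta$ are bounded by $C$ and are $C$-Lipschitz. To see this, note that the law of the first $t+1$ steps is $G(t+1)$-Lipschitz in total variation. Hence $\nu^\theta$ is Lipschitz in total variation and $A^\theta$ is Lipschitz in supremum norm, which handles (1). The time-$t$ term of $\nabla^2J$ is $\gamma^t$ times the expected product of the reward with $(\sum u)(\sum u)^\top+\sum\nabla u$, where the sums run over those $t+1$ steps. Its bound and Lipschitz constant are $O(\gamma^t(t+1)^3)$, which is summable.

**The polynomial $p_T$.** For symmetric $M$ with spectrum in $[\mu_F/2,2G^2]$, we have $0\preceq I-hM\preceq(1-h\mu_F/2)I$. Summing geometric series gives

$$hI\preceq p_T(M)\preceq\frac2{\mu_F}I,\qquad\|p_T(M)-M^{-1}\|\le\frac2{\mu_F}e^{-h\mu_FT/2}.\tag{4}$$

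Termwise differentiation bounds the first two derivatives of $M\mapsto p_T(M)$ by $C$, uniformly in $T$. For scalars in the same range and $T\ge2$, it gives

$$-C\le p_T'\le-h^2.\tag{5}$$

**Moments.** Let $\|\cdot\|_q$ denote the Schatten norm, with $q\ge2$. For matrix-valued martingale differences $X_i$, including vectors and scalars, Ricard & Xu (2016) give

$$\Big(\mathbb E\big\|\textstyle\sum_iX_i\big\|_q^q\Big)^{2/q}\le(q-1)\sum_i\big(\mathbb E\|X_i\|_q^q\big)^{2/q}.\tag{6}$$

The geometric rollout length gives $\|\hat A_i\|_{L^q}\le Cq$. Therefore, conditionally on the past,

$$\|Z\|_{L^q}\le Cq^{3/2}d^{1/q}/\sqrt N.\tag{7}$$

### A.2 Proof of Proposition 3.1

(a) Put $\hat H=\hat F-\eta\hat S$. Since $f_\alpha'(1)=0$ and $f_\alpha''(1)=1$, we have $\nabla\hat L(0)=\hat g$ and $\nabla^2\hat L(0)=-\hat H$. Also $\|\hat S\|\le C\hat m\le C$. For small $\eta_0$, the spectrum of $\hat H$ therefore lies in $[\frac34\mu_F,2G^2]$, and every $w_i$ lies in $[\frac12,2]$ on the projection ball.

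As functions of the policy parameter, $w_i$ and $f_\alpha(w_i)$ have $C$-Lipschitz Hessians there. Consequently,

$$\|\nabla\hat L(\omega)-\hat g+\hat H\omega\|\le C\eta\|\omega\|^2\qquad(\|\omega\|\le c_r).$$

For small $\eta_0$, this implies $\|\omega+h\nabla\hat L(\omega)\|\le(1-h\mu_F/2)\|\omega\|+h\|\hat g\|$. By induction, $\|\omega^{(t)}\|\le2\|\hat g\|/\mu_F<c_r$ and the projection is never active. Thus

$$\omega^{(t+1)}=(I-h\hat H)\omega^{(t)}+h\hat g+O(\eta\|\hat g\|^2).$$

Unrolling this contraction proves (a).

(b) If $Z\le c$ for a small constant $c$, then (a) applies and $\|p_T(\hat H)-P\|\le CZ$. Both claims follow from $\|\hat g\|\le\|g\|+Z$. If $Z>c$, they follow from $\|\omega_k\|\le c_r$ and $\|P\hat g\|\le C(1+Z)$. ∎

## B Proof of Theorem 4.1

Subscripts denote values at iteration $k$. Let $\sigma=C_0\Lambda^2/\sqrt N$ for a large constant $C_0\ge1$, so that $\mathbb E_kZ_k^2\le\sigma^2$ by (7) with $q=\Lambda$. Put $\Gamma_k=\|g_k\|^2+\sigma^2$.

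### B.1 The potential inequality, and parts (b) and (c)

Proposition 3.1(b), (4) and the choice of $T$ give

$$\mathbb E_k\omega_k=H_k^{-1}g_k+O(\Gamma_k),\qquad\mathbb E_k\|\omega_k\|^2\le C\Gamma_k.\tag{8}$$

**Bounding the squared gradients.** By smoothness, $P_k\succeq hI$, $\|g_k\|\le\bar G$ and Young's inequality,

$$\begin{aligned}\mathbb E_kJ(\theta_{k+1})-J(\theta_k)&\ge\eta h\|g_k\|^2-C\eta\|g_k\|\big(\sigma^2+\sigma\|g_k\|+\eta\|g_k\|^2\big)-C\eta^2\Gamma_k\\&\ge\tfrac12\eta h\|g_k\|^2-C\eta\sigma^2.\end{aligned}$$

Since $J$ is bounded, summing gives

$$\eta\sum_{i\le k<j}\mathbb E\Gamma_k\le C+C\eta(j-i)\sigma^2.\tag{9}$$

**Bounding the gap.** The performance difference lemma (Kakade & Langford, 2002) states that $J^*-J(\theta)=\mathbb E_{\nu^*}[A^\theta]/(1-\gamma)$. With Jensen's inequality, it gives

$$J^*-J(\theta)-b(\theta)\le-\langle\nabla\Phi,F^{-1}g\rangle.\tag{10}$$

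Define $v=H^{-1}SF^{-1}\nabla\Phi$, which is bounded by $C$ and is $C$-Lipschitz. Insert $F^{-1}=H^{-1}-\eta F^{-1}SH^{-1}$ into (10). Using (8) and the smoothness of $\Phi$, we obtain

$$\eta\big(J^*-J(\theta_k)-b(\theta_k)\big)\le\Phi(\theta_k)-\mathbb E_k\Phi(\theta_{k+1})+\eta^2\langle v_k,g_k\rangle+C\eta\Gamma_k.\tag{11}$$

**Part (b).** With action-independent transitions the surrogate is exact, so $S=\nabla^2J$. By (8),

$$\mathbb E_kg_{k+1}=g_k+\eta S_k\mathbb E_k\omega_k+O(\Gamma_k)=F_k\mathbb E_k\omega_k+O(\Gamma_k).$$

Apply (10) at $\theta_{k+1}$. Replacing $F^{-1}\nabla\Phi$ by its value at $\theta_k$ costs $O(\|\omega_k\|\|g_{k+1}\|)$, which has conditional mean $O(\Gamma_k)$. Hence

$$\eta\,\mathbb E_k\big[J^*-J(\theta_{k+1})-b(\theta_{k+1})\big]\le\Phi(\theta_k)-\mathbb E_k\Phi(\theta_{k+1})+C\eta\Gamma_k.$$

Sum over $k\le K-2$ and use (9). The initial iterate adds at most $C/K$ to the gap, which proves (b).

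**Part (c).** Let $A^*\le0$ be the optimal advantage function. Then $J^*-J(\theta)=\sum_t\gamma^t\mathbb E_\theta|A^*(s_t,a_t)|$. Differentiating, and splitting the sum at $t=C\Lambda$, gives

$$\|g\|\le G\sum_t(t+1)\gamma^t\,\mathbb E_\theta|A^*(s_t,a_t)|\le C\Lambda(J^*-J)+C/N.$$

Now (9) and (11) give $\mathrm{Gap}\le\bar b+C\eta\Lambda\,\mathrm{Gap}+C\mathcal E$. For small $\eta_0$ we have $C\eta\Lambda\le\frac12$, which proves (c).

### B.2 Bounding the transport

For part (a) we must control $\sum_k\langle v_k,g_k\rangle$. We first show that, on any quadratic, moving far forces the value to rise.

**Lemma B.1.** *Let $Q$ be a quadratic with $\eta\|\nabla^2Q\|\le\frac12$, and let $x_{l+1}=x_l+\eta\nabla Q(x_l)+n_l$ for $0\le l<t$. Suppose that, for every $m$, each sum of $m$ consecutive $n_l$ has norm at most $\varsigma\sqrt{\eta m}$. Then*
$$Q(x_t)-Q(x_0)\ge\frac{\|x_t-x_0\|^2}{4\eta t}-C\varsigma^2\log^2(2t).$$

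*Proof.* Put $X=I+\eta\nabla^2Q$, $\Sigma(X)=\sum_{l<t}X^l$, $\Delta=x_t-x_0$ and $U=\sum_lX^{t-1-l}n_l$. Then

$$\Delta=\eta\Sigma(X)\nabla Q(x_0)+U,\qquad\nabla^2Q=(\eta\Sigma(X))^{-1}(X^t-I).$$

Set $M=(\eta\Sigma(X))^{-1}(I+X^t)$ and $\tilde U=(I+X^t)^{-1}U$. Substitution gives

$$Q(x_t)-Q(x_0)=\tfrac12\Delta^\top M\Delta-\tilde U^\top M\Delta\ge\tfrac14\Delta^\top M\Delta-\tilde U^\top M\tilde U.$$

Since $X^l\preceq I+X^t$ for $l<t$, we have $M\succeq I/(\eta t)$.

To bound $M^{1/2}\tilde U$, treat the two spectral subspaces of $X$ separately. Where $X\preceq I$, put $Y=X$ and reverse the noise sequence. Where $X\succ I$, put $Y=X^{-1}$, keep the order, and use $\Sigma(X)=X^{t-1}\Sigma(Y)$. In both cases $\sqrt\eta M^{1/2}\tilde U$ is a contraction applied to

$$\Sigma(Y)^{-1/2}\sum_{m<t}Y^m\tilde n_m=\Sigma(Y)^{-1/2}\Big(Y^{t-1}R_t+\sum_{m=1}^{t-1}(I-Y)Y^{m-1}R_m\Big).$$

Here $\tilde n$ is the projected, reordered noise, and $R_m$ is the sum of its first $m$ terms.

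For $z\in(0,1]$ and $m\le t$, we have $\Sigma(z)\ge mz^{m-1}$ and $(1-z)z^{(m-1)/2}\le2/m$. The coefficients of $R_t$ and $R_m$ thus have norms at most $t^{-1/2}$ and $2m^{-3/2}$. It follows that $\|M^{1/2}\tilde U\|\le C\varsigma\log(2t)$. ∎

Let $\xi_k=P_k(\hat g_k-g_k)$, and let $\mathcal G$ be the event that

$$Z_k\le\sigma\quad(k<K),\qquad\Big\|\sum_{i\le k<j}\xi_k\Big\|\le\sigma\sqrt{j-i}\quad(0\le i<j\le K).$$

By (6), (7) and Markov's inequality with $q=\Lambda$, we have $\Pr(\mathcal G^c)\le2K^2e^{-\Lambda}\le1/(NK)$ when $C_0$ is large.

For a large constant $C_1$, put

$$r_0=C_1\sigma+(\Lambda\eta\sigma^2)^{1/3},\qquad\tau_0=C_1\Lambda r_0^2,\qquad\tau_1=1/(C_1\Lambda).$$

**Lemma B.2 (Transport).** *There is a constant $C_2$ such that on $\mathcal G$, for all $\tau\in[\tau_0,\tau_1]$ and $0\le i\le j\le K$,*
$$\eta\sum_{i\le k<j}\langle v_k,g_k\rangle\le\frac{C_2}\tau\big(J(\theta_j)-J(\theta_i)\big)+C\tau\eta(j-i)+C.$$

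*Proof.* Write $\tau=\rho r$ with $\rho=C_1\Lambda r$, so that $r\ge r_0$ and $\rho\le1$. Let $n=\lfloor1/(\rho\eta)\rfloor$. We partition $[i,j)$ from left to right.

- If $\|g_k\|>r$ at the current index $k$, that index forms a *steep step*.
- Otherwise a *window* $[k,k')$ begins. It ends at the first $k'>k$ with $\|\theta_{k'}-\theta_k\|\ge r$, or $k'=k+n$, or $k'=j$.

Let $n_1$ count the windows with $\|\theta_{k'}-\theta_k\|\ge r$, and let $n_2$ count the others. Then $n_2\le1+2\rho\eta(j-i)$. The constants in the next two steps do not depend on $C_1$.

**Gain of a steep step.** Here $\sigma\le\|g_k\|/C_1$ and $\omega_k=P_kg_k+O(\sigma+\eta\|g_k\|)$. For large $C_1$ and small $\eta_0$, the return rises by at least $\frac12h\eta\|g_k\|^2\ge\frac12h\tau\eta\|g_k\|$.

**Gain of a window.** For $k\le l<k'$ we have $\|g_l\|,\|\omega_l\|\le Cr$. Thus $\Delta=\theta_{k'}-\theta_k$ has norm at most $Cr$. Let $Q$ be the second-order Taylor polynomial of $J$ at $\theta_k$. Proposition 3.1(b) and the Lipschitz continuity of $P$ and $\nabla^2J$ give

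$$\omega_l=P_kg_l+\xi_l+O(r^2)=P_k\nabla Q(\theta_l)+\xi_l+O(r^2).\tag{12}$$

Apply Lemma B.1 in the coordinates $P_k^{-1/2}\theta$, with $\varsigma^2=C(\eta\sigma^2+r^4/\rho)$. With $c_0=\min(\mu_F/8,h)$, we obtain

$$J(\theta_{k'})-J(\theta_k)\ge c_0\rho\|\Delta\|^2-C\big(\Lambda^2\eta\sigma^2+\Lambda^2r^4/\rho+r^3\big).$$

Each term in parentheses is at most $\rho r^2/C_1$. For large $C_1$, the gain is therefore at least $c_0\rho(\|\Delta\|^2-r^2/2)$. Adding all the gains gives

$$J(\theta_j)-J(\theta_i)\ge\frac{c_0\tau}2\Big(r(n_1-n_2)+\eta\sum_{\text{steep}}\|g_k\|\Big).\tag{13}$$

**Bounding the sum.** In a window, summing (12) gives

$$\Big\|\eta\sum_lg_l\Big\|\le C\big(r+\eta\sigma\sqrt n+\eta nr^2\big)\le Cr.$$

Replacing $v_l$ by $v_k$ costs a further $C\eta nr^2\le Cr$. The left side of the lemma is thus at most $C\big(r(n_1+n_2)+\eta\sum_{\text{steep}}\|g_k\|\big)$. Now use (13) and the bound on $n_2$. ∎

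### B.3 Assembly of part (a)

If $\tau_0>\tau_1$, then $N\le C\Lambda^8$ and the claim is trivial. Assume $\tau_0\le\tau_1$, and note that $\tau_0\ge1/N$.

Off $\mathcal G$, the inequality of Lemma B.2 fails by at most $C(K+N)$. It therefore holds in expectation with a larger additive constant. Put $D_k=J^*-\bar b-\mathbb EJ(\theta_k)$ and $\bar\Phi_k=\mathbb E\Phi(\theta_k)$. By (9) and (11), for $\tau\in[\tau_0,\tau_1]$,

$$\eta\sum_{i\le k<j}D_k\le\bar\Phi_i-\bar\Phi_j+\frac{C_2\eta}\tau(D_i-D_j)+C\eta(j-i)(\eta\tau+\sigma^2)+C.\tag{14}$$

Let $\bar D=2R/(1-\gamma)\ge D_k$. Let $k^*<K$ be the last index with $D_{k^*}\ge0$; if there is none, we are done. Let $M\le\Lambda$ be the largest integer with $2^{-M}\tau_1\ge\tau_0$. For $0\le m\le M$, let $i_m$ be the smaller of $k^*$ and the first index with $D_k\le2^{-m}\bar D$. These indices are deterministic, and $i_0=0$.

**Early blocks.** If $i_m<i_{m+1}$, apply (14) with $i=i_m$, $j=i_{m+1}-1$ and $\tau=2^{-m}\tau_1$. We have $D_i\le2^{-m}\bar D$, and $D_k>2^{-m-1}\bar D$ for $k\le j$. So the term containing $D_i-D_j$ is at most $C\Lambda$, and $C\eta\tau\le D_k/2$ for small $\eta_0$. Including the index $j$ costs at most $C$. Summing over $m<M$ gives

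$$\frac\eta2\sum_{k<i_M}D_k+\bar\Phi_{i_M}\le\mathrm{KL}_0+C\Lambda^2+C\eta K\sigma^2.$$

Both terms on the left are nonnegative.

**Last block.** If $i_M<k^*$, apply (14) with $i=i_M$, $j=k^*$ and $\tau=\tau_0$. Since $D_i\le2\bar D\tau_0/\tau_1$ and $D_j\ge0$,

$$\eta\sum_{i_M\le k<k^*}D_k\le\bar\Phi_{i_M}+C\Lambda+C\eta K(\eta\tau_0+\sigma^2).$$

Finally, $\sum_{k^*\le k<K}D_k\le\bar D$. Combining the three bounds,

$$\mathrm{Gap}-\bar b\le C\Big(\frac{\mathrm{KL}_0+\Lambda^2}{\eta K}+\sigma^2+\eta\tau_0\Big).$$

Since $\tau_0\le C\Lambda^5\big(1/N+(\eta/N)^{2/3}\big)$, this proves (a). ∎

## C Proof of Theorem 4.2

We take $c_*\le1$, so that $K\le\varepsilon^{-11/5}$. A term is $o(\beta)$ if its ratio to $\beta$ tends to zero with $\varepsilon$, uniformly in $\theta$ and in the hyperparameters under consideration. Put $\iota=10^{-20}$ and $\beta_0=4\varepsilon/\iota$.

### C.1 Reduction to confinement

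**Lemma C.1.** *Suppose that $\beta\ge\beta_0$ and, for some constant $J_0$,*
$$J=J_0+\beta\psi(y)+o(\beta),\qquad b=J^*-J_0-\beta(\psi+\zeta\psi')(y)+o(\beta),\tag{15}$$
*where $|\zeta|\le C$, and $\zeta\ge\frac1{10}$ on $[-1,1]$. There is a constant $p_0>0$ such that $\Pr(\max_{k\le K}|y_k|>0.9)\le p_0$ implies (3) for small $\varepsilon$.*

*Proof.* We have $\psi\le0$ everywhere, $\psi(1)=0$, and $\psi\le-\iota$ for $y\le0.9$. Hence

$$\mathbb EJ(\theta_k)\le J_0-(1-p_0)\iota\beta+o(\beta),\qquad\sup_\theta J=J_0+o(\beta).$$

On $[-1,1]$ we have $\psi+\zeta\psi'\ge0$. Minkowski's inequality then gives

$$(\mathbb E\,b(\theta_j)^2)^{1/2}\le J^*-J_0+C\beta\sqrt{p_0}+o(\beta).$$

For small $p_0$ and $\varepsilon$, both margins in (3) are at least $\iota\beta/2\ge2\varepsilon$. ∎

In both instances $\nu^*$ is a point mass. If $u^*$ denotes the score at that pair, the performance difference lemma gives

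$$b=\big|J^*-J-\langle u^*,F^{-1}g\rangle\big|.\tag{16}$$

We call $\{y:\pi/4\le|y|\le\pi/4+w_0\}$ the *collar*. Its width $w_0\le0.1$ is fixed in Appendix C.2, and we take $\eta_0$ small enough that $c_r\eta\le w_0/4$.

**Lemma C.2 (Trap).** *Let $\tilde y_k$ be adapted, with $|\tilde y_k-y_k|\le w_0/8$. Suppose there are $\mathsf m,\mathsf v>0$ such that, whenever $y_k$ is in the collar,*
$$\operatorname{sgn}(y_k)\,\mathbb E_k[\tilde y_{k+1}-\tilde y_k]\le-\mathsf m,\qquad\mathbb E_k|\tilde y_{k+1}-\tilde y_k|^{100}\le\mathsf v^{100}.$$
*If $\mathsf v^2/\mathsf m\le C\varepsilon^{1/10}$, then $\Pr(\max_{k\le K}|y_k|>0.9)=O(\varepsilon^{3/5})$.*

*Proof.* Let $X_k$ be the centered increment of $\tilde y$, multiplied by the indicator that $y_k$ is in the collar. Suppose that $y$ first exceeds $\pi/4+w_0<0.9$ at time $j$. Let $i-1$ be the last earlier time with $y<\pi/4$. Then $y_k$ is in the collar for $i\le k<j$, and $\tilde y_j-\tilde y_i\ge w_0/2$. Therefore

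$$\sum_{i\le k<j}X_k\ge\frac{w_0}2+\mathsf m(j-i)\ge\sqrt{2w_0\mathsf m(j-i)}.$$

For fixed $i$ and $j$, inequality (6) bounds the $L^{100}$ norm of this sum by $20\mathsf v\sqrt{j-i}$. The negative side is symmetric. Markov's inequality and a union bound give an escape probability of at most $CK^2(\mathsf v^2/\mathsf m)^{50}=O(\varepsilon^{5-22/5})$. ∎

### C.2 The bandit

Set $\delta=\delta_0/N$ for a small constant $\delta_0$, and set $\beta=\beta_0$. Then $\varrho=3\beta_0N/(2\delta_0)$, which is at most any prescribed constant when $N\le c_1/\varepsilon$ with $c_1\le1$ small.

**Verifying the assumptions.** The probabilities are bounded below and have three bounded derivatives, so Assumption 1 holds with absolute constants. Also $\mathrm{KL}_0=\log12+O(\delta)\le3$. The Fisher information is

$$F=\frac13\sum_m\frac{z_m'^2}{1-z_m^2}$$

plus a nonnegative term of order $\delta^2$. Either $|\cos y|\ge\frac14$ or $\cos4y\ge\frac12$, so $F\ge\frac1{96}$. Also $F\le1.6$.

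On $[-1,1]$ we have $u^*\ge\cos y/(2+\sin y)\ge0.18$. Since $\beta/\varrho$ is small, (16) gives (15) with $J_0=0$ and $\zeta=u^*/F$.

**Expanding the step.** In the collar, every action has $|u|\ge0.2-O(\delta)$. Thus $\hat F\ge\mu_F$ for every batch, even when $N=1$. Put $Y=|\hat g|+|\hat S|+|\hat m-\mathbb E_k\hat m|$. Rewards are bounded by $\varrho$, and both $g=J'$ and $S=J''$ are $O(\varrho/N)$. So (6) gives $\|Y\|_{L^{100}}\le C\varrho/\sqrt N$.

Use Proposition 3.1(a) when $Y\le c$, and $|\omega_k|\le c_r$ otherwise. In both cases,

$$\omega_k=p_T(\hat F)\hat g+O(Y^2),\qquad|\omega_k|\le CY.$$

**Bounding the drift.** For $t\in[\mu_F,G^2]$, define

$$\Psi(t)=\mathbb E_k\,p_T\Big(\frac{t+u_2^2+\dots+u_N^2}N\Big).$$

By (4) and (5), $0\le\Psi\le C$ and $-C/N\le\Psi'\le-h^2/N$. Exchangeability of the samples gives

$$\mathbb E_k[p_T(\hat F)\hat g]=2\,\mathbb E_{a\sim\pi_y}[A\,u\,\Psi(u^2)].$$

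Keep $\Psi$ fixed and set $\delta=0$ in $\pi_y$, $A$ and $u$. This changes the right side by $O(\varrho\delta)$. The advantage is then equal to the reward, and the terms with $m=0$ cancel. What remains is

$$\frac\varrho6\sum_{m=\pm1}m\,z_m'\Big[\Psi\Big(\frac{z_m'^2}{(1+z_m)^2}\Big)-\Psi\Big(\frac{z_m'^2}{(1-z_m)^2}\Big)\Big].$$

By the mean value theorem, each bracket is $z_m/N$ times a number in $[c,C]$. In the collar, $\operatorname{sgn}(y)z_{-1}z_{-1}'\ge c$ and $|z_1|\le2w_0$. Hence

$$\operatorname{sgn}(y_k)\,\mathbb E_k\omega_k\le-\frac\varrho N\big(c-C(w_0+\delta_0+\varrho)\big),$$

with constants independent of $w_0$, $\delta_0$ and $\varrho$.

Fix $w_0$ and $\delta_0$ small, and then fix $c_1$ small. The drift and moment conditions of Lemma C.2 hold with $\tilde y=y$, $\mathsf m=c\eta\varrho/N$ and $\mathsf v=C\eta\varrho/\sqrt N$. Since $\mathsf v^2/\mathsf m\le C\eta\varrho$, the bandit satisfies (3) whenever

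$$N\le c_1/\varepsilon\qquad\text{and}\qquad\eta\varrho=O(\varepsilon^{1/10}).\tag{17}$$

### C.3 Proof of Lemma 5.1

The operator $\mathcal A_0$ is invertible on trigonometric polynomials of mean zero. The function

$$\chi^{(1)}=\tfrac15\cos z_1\cos z_2+\tfrac18\cos2z_1$$

solves $\mathcal A_0\chi^{(1)}=-\partial_1W$. Multiplying out,

$$-\nabla W\cdot\nabla\chi^{(1)}=-\tfrac3{40}\sin z_1\cos z_2+\tfrac{13}{40}\sin3z_1\cos z_2+\tfrac1{10}\sin2z_1\cos2z_2+\tfrac14\sin4z_1.$$

Let $\chi^{(2)}$ solve $\mathcal A_0\chi^{(2)}=-\nabla W\cdot\nabla\chi^{(1)}$. The only mode it shares with $W$ is $\frac3{200}\sin z_1\cos z_2$. Thus $\nabla W\cdot\nabla\chi^{(2)}$ has mean $\frac3{400}$, and we can solve

$$\mathcal A_0\chi^{(3)}=\tfrac3{400}-\nabla W\cdot\nabla\chi^{(2)}.$$

For $\chi_\lambda=\lambda\chi^{(1)}+\lambda^2\chi^{(2)}+\lambda^3\chi^{(3)}$, we get

$$\lambda\partial_1W+\mathcal A_\lambda\chi_\lambda=\tfrac3{400}\lambda^3+\lambda^4\nabla W\cdot\nabla\chi^{(3)}.$$

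The claim follows for small $\lambda_0$. ∎

### C.4 The ratchet

**Computing the model.** Direct summation gives

$$\sum_j\mu_j=1,\qquad\sum_j\frac{\mu_j'^2}{\mu_j}=\frac49,\qquad\sum_j\mu_j(\varphi)e^{\mathrm ij\pi/2}=\frac49e^{\mathrm i\varphi}.$$

If the two moves of a game use angles $\varphi_1$ and $\varphi_2$, its expected payment is therefore $\frac{16}{81}\mathsf r\cdot(\cos+\sin)(\varphi_2-\varphi_1)$.

The root has occupancy $\frac23$. Each of the five states reached by leaving has occupancy $\frac1{30}$, and the second stage of each game has total occupancy $\frac1{60}$. The stakes sum to zero, so $J=\frac23+V$.

Up to a constant, a game contributes $\frac{16}{1215}\mathsf r\cos(\varphi'-\varphi)$ to the surrogate. The root contributes a constant, because its stay actions have equal values. Each game contributes $\frac1{45}\nabla\varphi\nabla\varphi^\top$ to $F$, and the root contributes $\frac4{27}$ in the $y$ direction. With $E=e_1e_3^\top+e_3e_1^\top$, we conclude that

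$$F=\operatorname{diag}\big(\tfrac2{45},\tfrac2{45},\tfrac{26}{135}\big)+O(\|g\|^2),\qquad S=\tfrac{32}{1215}E+\nabla^2V.\tag{18}$$

The remainder in $F$ comes from the landscape state and is positive semidefinite.

Given any action, the mean of $\hat A^2$ is $2\mathsf r^2$ at the first stage of a game and $4\mathsf r^2$ at the second. The score at the root has no $x$ component. Hence the $x$ block of the single-sample second moment $4\,\mathbb E[\hat A^2uu^\top]$ is

$$\tfrac{16}{135}\operatorname{diag}(4,1)+O(\|g\|^2).\tag{19}$$

**Fixing the parameters.** Set $\beta=c_2\eta\ell^2$ for a small constant $c_2$. For a large constant $C_3$, suppose that

$$N\ge\varepsilon^{-1/2},\qquad\eta^5\ge C_3\max\{1/N,\ \varepsilon^3N^2\}.\tag{20}$$

Since $(\eta\ell^2)^3=\eta^5/N^2$, we have $\beta\ge\beta_0$ when $C_3$ is large. Put $t=\eta+c_2+C_3^{-1/3}$. The identities $\ell/\eta^2=(\eta^5N)^{-1/3}$ and $\ell/\eta=(\eta^2N)^{-1/3}$ give

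$$\ell\le\eta^2,\qquad\ell^3\le\frac1N\le t\eta\ell^2,\qquad\frac\ell\eta\le N^{-1/5}\le\varepsilon^{1/10}.\tag{21}$$

In particular, $\ell^3=o(\beta)$.

**Verifying the assumptions.** For small $\varepsilon$, we have $|15V|\le\frac12$, and the first three derivatives of $V$ are bounded by absolute constants. This gives Assumption 1, and (18) gives Assumption 2. Also $\mathrm{KL}_0=\log9$.

We have $\|g\|\le C\ell^2$, $\|\nabla^2V\|\le C\ell$ and $\partial_yV=\beta\psi'+O(\ell^3)$. By (16) and (18), condition (15) holds with

$$J_0=\frac23,\qquad\zeta(y)=\frac{135}{26}\cdot\frac{2\cos y}{2+\sin y}.$$

**Expanding the step.** Expand the polynomial $p_T$ to first order around the diagonal matrix in (18). This gives

$$P=\operatorname{diag}\big(p,p,p_T(\tfrac{26}{135})\big)+\eta\kappa E+O(\eta^2),\qquad\kappa=\frac{32}{1215}\cdot\frac{p_T(\frac2{45})-p_T(\frac{26}{135})}{\frac{26}{135}-\frac2{45}}.$$

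By (5), $\kappa\in[c,C]$ for every $T\ge2$.

Since $\|g\|\le C\ell^2\le C/\sqrt N$, Proposition 3.1(b) and (7) give $\|e\|_{L^{100}}\le C/N$ and $\|\omega_k\|_{L^{100}}\le C/\sqrt N$. Write $\Delta$ for a one-step increment, and evaluate $W$ at $x_k/\ell$. Using (19), (21) and $\eta^2/N=\eta\ell^3$, we obtain in the collar

$$\begin{aligned}
\mathbb E_k\Delta x&=\eta\ell^2\big(p\vartheta\lambda\nabla W+O(t)\big),\\
\mathbb E_k\Delta y&=\eta^2\ell^2\big(\kappa\vartheta\lambda\,\partial_1W+O(t)\big),\\
\mathbb E_k[\Delta x\,\Delta x^\top]&=\eta\ell^3\big(2p\vartheta\operatorname{diag}(4,1)+O(t)\big),\\
\mathbb E_k\|\Delta x\|^3&\le C(\eta\ell^3)^{3/2}\le Ct\eta\ell^4.
\end{aligned}$$

In the third line, the relative errors are $O(\eta)$ from $P$, $O(N\|g\|^2)=O(\eta\ell)$ from the mean of $\hat g$, and $O(N^{-1/2})=O(\eta)$ from $e$.

**Bounding the drift.** Taylor's formula now gives

$$\mathbb E_k\Delta\big[\ell\chi_\lambda(x/\ell)\big]=\eta\ell^2\big(p\vartheta\,\mathcal A_\lambda\chi_\lambda+O(t)\big).$$

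Define

$$\tilde y=y+\frac{\eta\kappa\ell}p\,\chi_\lambda(x/\ell),$$

with $\lambda=-\lambda_0$ for $y\ge0$ and $\lambda=\lambda_0$ for $y<0$. The sign of $y$ cannot change in one step from the collar. Also $|\tilde y-y|\le C\eta\le w_0/8$ for small $\eta_0$. In the collar,

$$\mathbb E_k\Delta\tilde y=\eta^2\ell^2\big(\kappa\vartheta(\lambda\partial_1W+\mathcal A_\lambda\chi_\lambda)+O(t)\big).$$

Choose $c_2$ and $\eta_0$ small, and $C_3$ large. By Lemma 5.1, this drift points inward and has size at least $\mathsf m=c\eta^2\ell^2$. We may take $\mathsf v^2=C\eta\ell^3$, so (21) gives $\mathsf v^2/\mathsf m\le C\varepsilon^{1/10}$. Lemmas C.1 and C.2 prove (3) under (20).

### C.5 Assembly

**Large steps.** If (20) holds, use the ratchet.

**Small batches.** Suppose that (20) fails and $N\le c_1/\varepsilon$. If $N<\varepsilon^{-1/2}$, then $\varrho\le C\varepsilon^{1/2}$. Otherwise, since $\varepsilon^3N^2\le1/N$, we have $\eta^5<C_3/N\le C_3\varepsilon^{1/2}$. In either case (17) holds, and we use the bandit.

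**Too few steps.** Suppose that (20) fails and $N>c_1/\varepsilon$. For small $\varepsilon$ we have $N\ge\varepsilon^{-1/2}$, so $\eta^5\le C\varepsilon^3N^2$. Therefore

$$\eta K\varepsilon\le C\varepsilon^{8/5}N^{-3/5}\cdot NK\le C\varepsilon^{11/5}NK\le Cc_*.$$

Use the MDP of Section 5.2 with $\lambda\equiv0$ and $\beta=\beta_0$. The assumptions and (15) follow from (16) and (18) as before, and now $\|g\|\le C\varepsilon$. Proposition 3.1(b) and (7) give

$$|\mathbb E_k\Delta y|\le C\eta\varepsilon,\qquad\mathbb E_k(\Delta y)^2\le C\eta^2\varepsilon.$$

Over $K$ steps, the total drift and the total variance are thus both at most $Cc_*$. For small $c_*$, Doob's inequality gives $\Pr(\max_{k\le K}|y_k|>0.9)\le p_0$, and Lemma C.1 applies.

These three cases cover all admissible hyperparameters, which proves Theorem 4.2. ∎
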